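# Exogenous Block MDPs of Bounded Width Are Learnable from Polynomially Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents often receive observations in which a small controllable state is mixed with temporally correlated noise. The exogenous block MDP is the standard model of this situation. It has remained open whether a near-optimal policy can be learned online from polynomially many episodes, given only a class that contains a decoder of the controllable state. Existing polynomial guarantees need near-deterministic dynamics, structured observations, Bellman completeness, or a simulator. In this paper, we answer the question affirmatively for every fixed number $S$ of controllable states per step. We show that $(2HA/\varepsilon)^{c(S)}\log(2|\Phi|)$ episodes suffice, where $H$ is the horizon, $A$ the number of actions and $\Phi$ the decoder class. The dynamics and the noise are arbitrary, and we make no reachability, margin or mixing assumption. The proof constructs exploration policies that are nearly independent of the noise under almost all hypotheses that the learner cannot distinguish.

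## 1 Introduction

An agent that acts on images has to cope with content that it cannot influence and that does not affect its task. A robot's camera, for example, records the weather and the passing traffic along with the robot's position. One would like the cost of learning to depend only on the controllable part of the system.

Efroni et al. (2022a) formalized this goal through the exogenous block MDP (Ex-BMDP). They obtained polynomial sample complexity when the controllable, or *endogenous*, dynamics are nearly deterministic. Stochastic dynamics are harder because exploration then requires feedback. A feedback policy uses a learned decoder, whose errors may depend on the noise. The policy therefore creates dependence between state and noise, which biases what is learned next. These errors can multiply at every step.

We show that the multiplication can be stopped after a number of rounds that does not depend on the horizon. Our argument has three parts. First, we prove that statistically indistinguishable hypotheses agree on optimal values, and on how much an exploration policy fails to reach. Second, we show that approximate agreement can be rounded to much more accurate agreement at suitably chosen steps. Third, we combine these facts in inductions whose depth depends only on $S$.

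The resulting bound is polynomial in the horizon for every fixed $S$. Its degree grows quickly with $S$, and we do not settle whether the degree can be an absolute constant. The result is statistical: our learner is not computationally efficient.

Section 2 states the model and the theorem. Section 3 develops the invariance results, and Section 4 turns them into a learner. Proofs are in the appendix.

### 1.1 Related Work

Efroni et al. (2022a), Lamb et al. (2023) and Levine et al. (2025) give guarantees for deterministic or nearly deterministic endogenous dynamics. Efroni et al. (2022b) allow stochastic dynamics when the endogenous state is a subset of the observed coordinates. Xie et al. (2023) show that Ex-BMDPs have small coverability, but their algorithm needs Bellman completeness, which a decoder class does not provide.

The closest result is that of Mhammedi et al. (2024). They learn general Ex-BMDPs with polynomially many samples when the agent can reset to previously seen observations. We use no resets. To our knowledge, the best general bound published for this case is the importance sampling bound, which scales with $A^H$ even for fixed $S$ (Kearns et al., 1999).

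We use several known ideas. A policy that depends only on the endogenous state keeps that state independent of the noise (Efroni et al., 2022a). Saengkyongam et al. (2021) observe that the invariance of a set of features must be tested under a policy that depends only on those features. The experiments in our Proposition 1 obey this principle. Their backward analysis follows policy search by dynamic programming (Bagnell et al., 2003).

Lemma 1 combines the coverability bound of Xie et al. (2023) with the design argument of Kiefer and Wolfowitz (1960). Cutting a long sequence where a rank is extremal is familiar from finite semigroup theory (Simon, 1990). Section 4 uses the information-theoretic and minimax arguments of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019), with a reference model as in Foster et al. (2021).

## 2 A Multi-environment Formulation of Exogenous Block MDPs

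We treat the entire noise process of an episode as a hidden environment.

**Setting 1.** There are $H$ layers with disjoint state sets $\mathcal S_h\subseteq\{h\}\times\{1,\dots,S\}$, and there are $A$ actions. The state $s_1$ is drawn from an initial distribution. For $h<H$, action $a_h$ yields a reward $r_h\in\{0,1\}$ with mean $r(s_h,a_h)$ and a state $s_{h+1}\sim T(\cdot\mid s_h,a_h)$.

In each episode, an environment $e$ is drawn independently of all this randomness, and the agent observes
$$x_h=g_h(s_h,e).$$
There is a decoder $\phi$ with $\phi(g_h(s,e))=s$ for all $h,s,e$. The learner knows $H,S,A$ and a finite class $\Phi\ni\phi$. Everything else is unknown.

We add three remarks. (1) Every Ex-BMDP has this form: let $e$ contain the path of the exogenous chain and the emission randomness. (2) Rewards in $[0,1]$ can be binarized, and a final reward can be accommodated by adding a layer. (3) The learner may replace $x$ by $(\phi'(x))_{\phi'\in\Phi}$. We therefore assume that observations and environments range over finite sets.

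Policies may be randomized and depend on the history. A *latent policy* is a Markov policy that reads $s_h$. Let $J(\pi)$ be the expected total reward. For each $e$ the states follow the same MDP, so the optimum $J^*$ is attained by a latent policy.

**Example 1.** Each layer has a dead state and two live states, which carry a fresh random bit. The agent stays alive by playing that bit and is rewarded for surviving to the end. Every fixed action sequence succeeds with exponentially small probability. A decoder that misreads the bit in some environments keeps the agent alive only in the others. Under the resulting policy, features of the environment predict survival although they have no effect on the dynamics.

**Theorem 1.** *For every $S$ there is a constant $c(S)$ with the following property. For all $H$, $A$, $\Phi$ and $\varepsilon\in(0,1)$, there is a learner that uses at most*
$$(2HA/\varepsilon)^{c(S)}\log(2|\Phi|)$$
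*episodes and returns a Markov policy $\hat\pi$ with $\mathbb E[J^*-J(\hat\pi)]\le\varepsilon$ in every model of Setting 1.*

Repeating the learner and evaluating its outputs gives a high-probability version.

## 3 Invariance across Indistinguishable Models

Set $n=\lceil\max\{3H,A,S,1/\varepsilon,100\}\rceil$. We study hypotheses that no single episode can separate.

**Definition 1 (Population).** A *population* is a finite family of models $M_j$ with weights $p_j$ summing to one, together with a *reference* $\bar P$ that is a finite mixture of models. All are from Setting 1 and share $H,S,A$ and the observation space. The population has *resolution* $L$ if the laws of an observed episode satisfy
$$\sum_jp_j\,\mathrm{TV}(P_j^\pi,\bar P^\pi)\le n^{-L}\qquad\text{for every policy }\pi.$$

The policy here may not depend on $j$. We take the decoder $\phi^j$ of $M_j$ to have values in the state sets of $M_j$. For a function $F_j$ of these states, we write $F_j(x)=F_j(\phi^j(x))$.

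An *exponent* is a nonnegative integer that does not depend on $n$, $L$ or the population. A quantity is *negligible* if it is at most $n^{-\omega(L)}$, for a function $\omega(L)\to\infty$ that depends only on $S$ and the exponents fixed so far. Multiplying by a fixed power of $n$ preserves negligibility. If, for every exponent $q$, a quantity is at most $n^{-q}$ plus a negligible term, then it is itself negligible. *Almost all* means outside a set of negligible $p$-mass. All statements concern sufficiently large $L$.

### 3.1 Invariant Strategies and Covers

**Definition 2 (Invariance).** A family $(F_j)$ of functions on the states of layer $h$ is *invariant on a set $G$* of indices if, for some function $f$ of the observation,
$$\sup_\pi\sum_{j\in G}p_j\,\bar{\mathbb E}^\pi|f(x_h)-F_j(x_h)|$$
is negligible.

A *strategy* $\nu$ is a finitely supported distribution over triples $(\pi,\Gamma,(\pi^j)_{j\in\Gamma})$. Here $\pi$ is a Markov policy on observations, $\Gamma$ is a set of indices, and $\pi^j$ is a latent policy for $M_j$. The strategy is *invariant* if
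$$\sup_{\pi'}\sum_{j\in\Gamma}p_j\,\bar{\mathbb E}^{\pi'}\mathrm{TV}\big(\pi(x_h),\pi^j(x_h)\big)$$
is negligible, uniformly over layers and triples. It is *shared* if $\Gamma$ always contains every index.

To run a strategy, we draw a fresh triple and follow $\pi$. For states $s,u$ of $M_j$, let $R_j(s,u)$ be the largest probability of reaching $u$ from $s$, and let
$$N_j^\nu(s,u)=\mathbb E_\nu\big[\mathbf 1\{j\in\Gamma\}\Pr(\pi^j\text{ leads from }s\text{ to }u)\big].$$

Strategies can be combined. The strategy $\nu*\nu'$ is, with probability $1/3$ each, $\nu$, $\nu'$, or a switch from $\nu$ to an independent draw of $\nu'$ at a uniformly chosen layer. In the last case the two index sets are intersected. This operation preserves being invariant and being shared. For every intermediate state $z$,
$$nN_j^{\nu*\nu'}(s,u)\ge\max\big\{N_j^\nu(s,u),\ N_j^{\nu'}(s,u),\ N_j^\nu(s,z)N_j^{\nu'}(z,u)\big\}.\tag{1}$$

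**Definition 3 (Covers).** A state $s$ of $M_j$ in layer $h$ is *$v$-visible* if $\max_\pi\bar P^\pi(\phi^j(x_h)=s)\ge n^{-v}$. A *window* is an interval of layers. A strategy $\nu$ *$(q,v,b)$-covers* a window for $j$ if, for all states $s,u$ in the window,
$$s\text{ is $v$-visible and }R_j(s,u)\ge n^{-q}\quad\Longrightarrow\quad N_j^\nu(s,u)\ge n^{-b}.$$
The window is *fully covered on $G$* if, for each exponent $q$, there are an exponent $b$ and an invariant strategy that $(q,q,b)$-covers it for almost all $j\in G$.

**Lemma 1.** *(i) For each layer $h$ there is a policy $\mu_h$ such that $\bar P^{\mu_h}(x_h\in B)\ge\bar P^\pi(x_h\in B)^2/S$ for all sets $B$ and policies $\pi$.*

*(ii) Let $\nu$ be invariant and let $v,b$ be exponents. For almost all $j$, whenever $s$ is $v$-visible and $N_j^\nu(s,u)\ge n^{-b}$, the state $u$ is $(2v+b+2)$-visible.*

*Proof.* See Appendix A.2.

### 3.2 Quantities on Which the Models Agree

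Indistinguishable models need not have the same latent dynamics, even up to relabelling. Given covers, however, they agree on two kinds of quantities.

**Proposition 1.** *Suppose that $p(G)\ge1/2$ and that $[l,m]$ is fully covered on $G$. In each layer of the window, the following families are invariant on $G$.*

*(i) The optimal values $V_j$ and, before layer $m$, the optimal action values $Q_j(\cdot,a)$, for a terminal payoff $F_j\in[0,1]$ at layer $m$ that is invariant on $G$. The rewards collected before layer $m$ may be either included or omitted.*

*(ii) For a shared invariant strategy $\lambda$ and $K=n^\beta$ with $\beta$ an exponent, the deficiency*
$$D_j^{\lambda,K}(s)=\sum_{u\text{ in layer }m}\big(R_j(s,u)-KN_j^\lambda(s,u)\big)_+.$$

*The error bounds depend only on the exponents and error bounds in the hypotheses, and not on $G$, $l$ or $m$.*

*Proof.* See Appendix A.3.

Part (ii) says that the models agree on where exploration is insufficient, although they may disagree on which states are missed.

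Each use of Proposition 1 weakens the error bound, so it cannot be iterated along the horizon. We restore accuracy by rounding.

**Definition 4 (Labellings).** A *$w$-labelling* of layer $h$ is a map $\psi$ from observations to finitely many labels, each with probability at least $n^{-w}$ under $\bar P^{\mu_h}$, together with maps $\psi_j$ from the states of $M_j$ to these labels. Its *error* is
$$\sup_\pi\sum_jp_j\bar P^\pi\big(\psi(x_h)\ne\psi_j(x_h)\big).$$
Let $\kappa_h(w,\tau)$ be the largest number of labels attainable with error at most $\tau$.

We always have $\kappa_h\ge1$. If $\tau<n^{-w}$, some $\psi_j$ must attain every label, so $\kappa_h(w,\tau)\le S$.

**Lemma 2.** *Let $q,t,v,w$ be exponents with $w\ge2v+2$. Suppose that $\kappa_h(w,n^{-t})\le d$ and that $\psi$ is a $w$-labelling with $d$ labels and negligible error. Let $F_j\in[0,n]$ be invariant on $G$, where $p(G^c)\le n^{-t}/2$. Then there is a function $f^\circ$ of the label such that, for almost all $j\in G$,*
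$$|F_j(s)-f^\circ(\psi_j(s))|\le n^{-q}\qquad\text{for all $v$-visible }s.$$
*The bound on the exceptional mass does not depend on $G$.*

*Proof.* See Appendix A.4.

The invariance error of the rounded family is controlled by that of $\psi$, regardless of how $F_j$ was obtained. This leads to our main structural result.

**Proposition 2.** *There is a function $b(\cdot)$, depending only on $S$, such that for all exponents $q\ge5$ and $v$, some shared invariant strategy $(q,v,b(q))$-covers $[1,H]$ for almost all $j$.*

*Proof.* See Appendix A.5.

## 4 Learning a Near-Optimal Policy

Propositions 1 and 2 imply that one policy serves an indistinguishable population.

**Proposition 3.** *There is $L(S)\ge3$ such that every population of resolution $L(S)$ admits a Markov policy $\pi$ with $\sum_jp_j(J_j^*-J_j(\pi))\le2n^{-2}$.*

*Proof.* See Appendix A.6.

This suggests a learner for any finitely supported prior over models. Put $\delta=n^{-L(S)}$. The *index* of a model consists of its decoder, its state sets, and the cell containing its initial, transition and reward probabilities in a grid of side $\delta/(8n^2)$. The index contains no description of the noise. The set $\mathcal J$ of indices satisfies
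$$\log|\mathcal J|\le\log|\Phi|+n^2+n^4\log(1+8n^2/\delta).$$

**Algorithm 1.** Set $\bar n=\lceil2n^6\delta^{-2}\log|\mathcal J|\rceil$.

1. Before episode $k\le\bar n$, compute the posterior $p$ of the index. Let $\tilde P_j^\pi$ be the predictive law of an episode given index $j$, and let $\tilde P^\pi=\sum_jp_j\tilde P_j^\pi$.
2. Play a policy attaining $\Delta_k=\max_\pi\sum_jp_j\mathrm{TV}(\tilde P_j^\pi,\tilde P^\pi)$.
3. At the end, draw $k$ uniformly. Return a Markov policy with the largest expected value under the posterior before episode $k$.

When $\Delta_k$ is large, the episode is informative about the index. When it is small, Proposition 3 applies. Appendix A.7 proves Theorem 1 from this dichotomy and removes the prior by the minimax theorem.

## 5 Conclusion

For every fixed number of endogenous states per layer, decoder realizability suffices to learn an Ex-BMDP online from polynomially many episodes. Any superpolynomial lower bound must therefore use a growing endogenous state space. Two questions remain: whether the degree can be made independent of $S$, and whether an oracle-efficient learner can achieve a similar guarantee.

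## Appendix A: Proofs

### A.1 Two Exchange Rules

Consider a policy that does not depend on the indices, and a statistic bounded by a fixed power of $n$. The statistic may depend on indices, on the episode, and on the triples drawn. Each of the following changes its expectation by an amount whose absolute value has negligible $p$-average.

**(E1)** Replace $M_j$ by the reference, or conversely. This follows from Definition 1 after conditioning on the triples.

**(E2)** In $M_j$, on the event $j\in\Gamma$, replace a segment of an invariant strategy by its latent policy $\pi^j$. To see this, couple the actions until they first differ. Average the probability of a difference over $j$. By (E1) and Definition 2, the result is a sum of at most $H$ negligible terms.

We also use two standard facts about the softmax distribution $\pi(a)\propto\exp(Q(a)/\alpha)$. Its expected value of $Q$ is at least $\max_aQ(a)-\alpha\log A$. Changing $Q$ by at most $\xi$ in each coordinate moves it by at most $\xi/\alpha$ in total variation.

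### A.2 Proof of Lemma 1

(i) Let $\varpi$ denote the mixture component of the reference together with its environment, and let $d^\pi(s\mid\varpi)$ be the law of $s_h$ given $\varpi$. Choose $\mu_h$ to maximize $\mathbb E\sum_s\log d^{\mu_h}(s\mid\varpi)$, summing over the states that some policy reaches given $\varpi$. The attainable laws form a compact convex set, so first-order optimality gives
$$\mathbb E\sum_s\frac{d^\pi(s\mid\varpi)}{d^{\mu_h}(s\mid\varpi)}\le S.$$
The observation is a function of $(s_h,\varpi)$. Cauchy–Schwarz and $d^\pi\le1$ give the claim.

(ii) If $s$ lies in layer $h$, run $\mu_h$ until that layer and then run $\nu$. By (i), the reference shows $\phi^j(x_h)=s$ with probability at least $n^{-2v-1}$. By (E1) and (E2), it later shows $u$ with probability at least $n^{-2v-b-1}$, minus an error of negligible average. Markov's inequality and a union bound over $h$ finish the proof. ∎

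### A.3 Proof of Proposition 1

Subwindows are fully covered, so it suffices to consider layer $l$. The case $l=m$ is immediate. Let $\Psi_j$ denote $V_j$ or $D_j=D_j^{\lambda,K}$. We show that
$$\sum_{i,j\in G}p_ip_j\,\bar{\mathbb E}^\pi(\Psi_j-\Psi_i)_+(x_l)\tag{2}$$
is negligible, uniformly in $\pi$. By symmetry the same then holds for the absolute difference. The average of $\Psi_i$ over $i\in G$ serves as $f$ in Definition 2.

Fix an exponent $q$. Choose invariant strategies $\nu$ and $\tilde\nu$ that, respectively, $(q,q,b)$-cover and $(q+b,q+b,\tilde b)$-cover the window. Discard their negligible exceptional sets. We write $\approx$ and $\gtrsim$ for relations that hold up to an error with negligible average absolute value over pairs $(i,j)$.

Fix $i,j$ and a $q$-visible state $s_0$ of $M_j$ in layer $l$. Set
$$\chi=\mathbf 1\{\phi^j(x_l)=s_0,\ \Psi_j(x_l)>\Psi_i(x_l)\},\qquad\bar\chi=\mathbb E_j^\pi\chi.$$

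**Step 1: statistics.** We define a nonnegative statistic $Z_h$ of a fresh run of $\tilde\nu$ from layer $h$.

In case (i), let $Z_h=V_i(x_h)$. Let $c_h=r_h$ if rewards are included, and $c_h=0$ otherwise.

In case (ii), let $c_h=0$ and fix a state $u$ of $M_j$ in layer $m$. Put $Z_m=\mathbf 1\{\phi^j(x_m)=u\}$. For $h<m$, write $z=\phi^i(x_h)$ and $z'=\phi^i(x_m)$, and put
$$Z_h=\mathbf 1\{i\in\Gamma\}\,\frac{R_i(z,z')}{N_i^{\tilde\nu}(z,z')}\,Z_m.$$
The fraction is set to zero if its denominator is below $n^{-\tilde b}$.

Suppose that $\tilde\nu$ is run through its latent policies in $M_i$, from state $z$ in environment $e$. In case (ii), the mean of $Z_h$ for $h<m$ is
$$\sum_{z':\,N_i^{\tilde\nu}(z,z')\ge n^{-\tilde b}}R_i(z,z')\,\mathbf 1\{\phi^j(g^i_m(z',e))=u\}.\tag{3}$$
Both $V_i$ and $R_i(\cdot,z')$ satisfy the Bellman inequality for every action. Hence, in both cases, the mean of $c_h+Z_{h+1}$ after any action exceeds the mean of $Z_h$ by at most
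$$Sn^{-q-b}+S\,\mathbf 1\{z\text{ is not $(q+b)$-visible}\}.\tag{4}$$

**Step 2: two experiments.** Run $\pi$ until layer $l$ and $\nu$ until layer $h<m$. Weight the outcome by $\chi\,\mathbf 1\{j\in\Gamma,\ \phi^j(x_h)=s\}$, where $\Gamma$ belongs to the draw of $\nu$. In the first experiment, continue with $\tilde\nu$ and record $Z_h$. In the second, play $a$, continue with $\tilde\nu$, and record $c_h+Z_{h+1}$.

Under the reference, (4) has expectation at most $2n^{2-q-b}$. By (E1) and (E2), this also bounds the second weighted mean minus the first in $M_j$, up to negligible average error.

We now evaluate both means in $M_j$. Let $Y_h(s,e)$ be the mean of $Z_h$ when $\tilde\nu$ is run on observations from state $s$ in environment $e$. Put $y_h(s)=\mathbb E_j^\pi[\chi Y_h(s,e)]$. Replace the middle segment $\nu$ by its latent policies. Given $s_l=s_0$, the state in layer $h$ is then independent of $e$ and $\chi$. The two means become
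$$N_j^\nu(s_0,s)\,y_h(s)\quad\text{and}\quad N_j^\nu(s_0,s)\Big(\bar\chi\,\bar c_j(s,a)+\sum_{s'}T_j(s'\mid s,a)y_{h+1}(s')\Big),$$
where $\bar c_j$ is the mean of $c_h$ in $M_j$.

Call $s$ *relevant* if $R_j(s_0,s)\ge n^{-q}$. For relevant states we can divide by $N_j^\nu(s_0,s)\ge n^{-b}$, which gives
$$y_h(s)\gtrsim\bar\chi\,\bar c_j(s,a)+\sum_{s'}T_j(s'\mid s,a)y_{h+1}(s')-2n^{2-q}.\tag{5}$$
Any latent policy started in $s_0$ visits an irrelevant state with probability at most $n^{2-q}$.

**Step 3: part (i).** For relevant $s$ in layer $m$, we have $y_m(s)\approx\bar\chi F_j(s)$. Indeed, by (E2), the difference times $N_j^\nu(s_0,s)$ is bounded, up to negligible error, by the mean of $|F_i-F_j|(x_m)$ under $\pi$ followed by $\nu$. This mean has negligible average by assumption.

Iterate (5) along an optimal latent policy. Stop at the first irrelevant state and use $y\ge0$ there. We obtain
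$$\mathbb E_j^\pi[\chi V_i(x_l)]=y_l(s_0)\gtrsim\bar\chi V_j(s_0)-3n^{3-q}.$$

**Step 4: part (ii).** Now $y_m(s)=\bar\chi\mathbf 1\{s=u\}$. The same iteration gives $y_l(s_0)\gtrsim\bar\chi R_j(s_0,u)-3n^{3-q}$. We sum this over
$$U=\{u:R_j(s_0,u)>KN_j^\lambda(s_0,u)\}.$$
Move the sum on the left to $M_i$ and use (3), together with $R_i\le(R_i-KN_i^\lambda)_++KN_i^\lambda$. Up to negligible error, the sum is at most
$$\mathbb E_i^\pi[\chi D_i(x_l)]+K\,\mathbb E_i^{\pi\text{ then }\lambda}\big[\chi\mathbf 1\{\phi^j(x_m)\in U\}\big].$$
Since $\lambda$ is shared, (E1) and (E2) identify the second term, up to negligible error, with $K\bar\chi\sum_{u\in U}N_j^\lambda(s_0,u)$. Thus
$$\mathbb E_j^\pi[\chi D_i(x_l)]\gtrsim\bar\chi D_j(s_0)-3n^{4-q}.$$

**Step 5: conclusion.** Sum over $s_0$. States that are not $q$-visible contribute at most $n^{2-q}$. Hence (2) is at most $4n^{5-q}$ plus a negligible term. Since $q$ was arbitrary, (2) is negligible.

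For action values, play $a$ in layer $h$ and multiply by the sign of $Q_j(x_h,a)-Q_i(x_h,a)$. Apply each model's Bellman equation and use (E1). This bounds the mean of $|Q_j-Q_i|(x_h,a)$ by that of $|V_j-V_i|(x_{h+1})$, up to negligible error. ∎

### A.4 Proof of Lemma 2

Put $\alpha=n^{-q}$. Let $f$ witness the invariance of $(F_j)$, with error at most a negligible $\xi>0$.

For $0\le k<n/\alpha$, choose a threshold $\tau_k\in[k\alpha,(k+1)\alpha)$ such that the indices $j$ having a value $F_j(s)$ within $\sqrt\xi$ of $\tau_k$ have mass at most $2S\sqrt\xi/\alpha$. A uniformly random threshold achieves this on average. By Markov's inequality, the indicators $\mathbf 1\{f>\tau_k\}$ and $\mathbf 1\{F_j>\tau_k\}$ disagree with weighted probability at most $\sqrt\xi+2S\sqrt\xi/\alpha$ on $G$, under every policy.

The threshold divides each label of $\psi$ into two parts. Call a part *heavy* if its probability under $\bar P^{\mu_h}$ is at least $n^{-w}$. The two parts cannot both be heavy. Otherwise, splitting this label would give a $w$-labelling with $d+1$ labels and error at most $p(G^c)$ plus a negligible term. This contradicts $\kappa_h(w,n^{-t})\le d$.

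For almost all $j\in G$, the probability under $\bar P^{\mu_h}$ that the label or any threshold indicator disagrees with its version for $j$ is at most $n^{-w}$. By Lemma 1(i), a $v$-visible state $s$ has probability at least $2n^{-w}$. So for every $k$, the part described by $\psi_j(s)$ and $\mathbf 1\{F_j(s)>\tau_k\}$ is heavy.

Define $f^\circ$ at a label to be $\alpha$ times the number of thresholds whose upper part is heavy. Then $f^\circ(\psi_j(s))=\alpha\,|\{k:F_j(s)>\tau_k\}|$, which is within $\alpha$ of $F_j(s)$. ∎

### A.5 Proof of Proposition 2

For $q\ge5$, define
$$b_0(q)=q+1,\qquad b_d(q)=S\big(b_{d-1}(q+5S)+3(q+5S)+4\big),\qquad b(q)=b_S(q).$$
We prove the following statement, for all populations, by downward induction on $k$.

> **A($k$).** Let $v_*$ be an exponent and $W$ a window. Suppose that every model has at least $k$ states that are $v_*$-visible in each interior layer of $W$. Then, for all exponents $q\ge5$ and $v$, some shared invariant strategy $(q,v,b(q))$-covers $W$ for almost all $j$.

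A($0$) gives the proposition. In A($S+1$) there are no interior layers, and uniform actions suffice. From now on we assume A($k+1$) and the hypothesis of A($k$).

#### A.5.1 From Coarse Covers to Full Covers

**Lemma 3.** *Let $[l,m]\subseteq W$. Suppose that an invariant strategy $\nu$ $(5,v_*,\beta)$-covers $[l,m-1]$ for all $j\in G$. Then, for all exponents $q,v$, some invariant strategy $(q,v,b^+)$-covers $[l,m]$ for almost all $j\in G$. The exponent $b^+=b^+(q,\beta)$ does not depend on $v$. The error bounds do not depend on $G$, $l$ or $m$.*

*Proof.* We first handle less visible starting states. Set $v'=\max\{v_*,2v+b(5)+4\}$. For each subwindow $I$ of $W$, let $G_I$ contain the models with at least $k+1$ states that are $v'$-visible in every interior layer of $I$.

Discard $G_I$ if its mass is below $n^{-L/2}$. Otherwise, condition the population on $G_I$ and keep the reference. This population has resolution $L/2$. So A($k+1$) gives a $(5,v,b(5))$-cover of $I$, which we use with $\Gamma=G_I$. Let $\nu^\circ$ be the uniform mixture of these at most $n^2$ strategies.

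Let $s$ be $v$-visible and $R_j(s,u)\ge n^{-4}$, with $s,u$ in $[l,m-1]$. Consider the first layer strictly between them in which $M_j$ has at most $k$ states that are $v'$-visible. If there is none, then $N_j^{\nu^\circ}(s,u)\ge n^{-b(5)-2}$.

Otherwise, this layer contains a state $z$ with $R_j(s,z)R_j(z,u)\ge n^{-5}$. Then $N_j^{\nu^\circ}(s,z)\ge n^{-b(5)-2}$, so $z$ is $v'$-visible by Lemma 1(ii). The layer already has $k$ states that are $v_*$-visible, so $z$ is one of them. Hence $N_j^\nu(z,u)\ge n^{-\beta}$. By (1), the strategy $\nu_v=\nu^\circ*\nu$ is a $(4,v,\beta')$-cover of $[l,m-1]$, where $\beta'=b(5)+\beta+3$.

Next, we cover all pairs in $[l,m]$ with $R_j(s,u)>n^{-q}$. We use induction on $q$, simultaneously for all $v$. For $q=0$ there are no such pairs, and we take the uniform strategy $\mathsf u$.

Suppose $n^{-q-1}<R_j(s,u)\le n^{-q}$ and $s\ne u$. Follow an optimal latent policy for reaching $u$. Stop at the first state $z'$ with $z'=u$ or $R_j(z',u)>n^{-q}$, and let $z$ be its predecessor. There are at most $n^3$ possible pairs. One of them, with the corresponding action $a$, therefore satisfies
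$$R_j(s,z)\,T_j(z'\mid z,a)\,R_j(z',u)\ge n^{-q-4}.$$
The product of the last two factors is at most $R_j(z,u)\le n^{-q}$. Hence $R_j(s,z)\ge n^{-4}$, and
$$N_j^{\nu_v*\mathsf u}(s,z')\ge n^{-\beta'-q-6}.$$
By Lemma 1(ii), $z'$ is $(2v+\beta'+q+8)$-visible. Let $\nu''$ be the strategy that the induction provides for this visibility. By (1), the strategy $(\nu_v*\mathsf u)*\nu''$ covers these pairs, the pairs with $s=u$, and those covered before. The exponent increases by $\beta'+q+7$. ∎

#### A.5.2 Induction on the Number of Labels

We now prove the following statement by induction on $d$.

> **B($d$).** For all exponents $q\ge5$ and $v\ge v_*$ there is an exponent $w_d(q,v)$ with the following property. Let $w\ge w_d(q,v)$ and $t$ be exponents. If $\kappa_h(w,n^{-t})\le d$ in every interior layer of a window $W'\subseteq W$, then some shared invariant strategy $(q,v,b_d(q))$-covers $W'$ for almost all $j$.

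B($S$) with $t=w+1$ implies A($k$). In B($0$) there are no interior layers, and uniform actions suffice. Assume B($d-1$).

**Step 1: exponents.** For $\sigma=0,\dots,S$, define
$$q_\sigma=q+5(S-\sigma),\qquad b'=b_{d-1}(q_0)+1,\qquad K_\sigma=n^{\sigma(b'+3q_0+3)},\qquad K_\sigma'=K_\sigma n^{b'+q_0}.$$
Then $K_S=n^{b_d(q)}$. Put $\alpha=n^{-q_0-1}$ and
$$v_S=v,\qquad v_\sigma=2v_{\sigma+1}+b^+(q_0+1,b_d(q))+2.$$
Finally, let $w_d(q,v)=\max\{2v_0+2,\ w_{d-1}(q_0,v_0)\}$.

**Step 2: anchors and pieces.** For each fixed exponent $t'$, statement B($d-1$) with parameters $q_0,v_0,w,t'$ has negligible errors. We can therefore let $t'=t'(L)\ge t$ tend to infinity slowly enough that these errors remain negligible.

Call an interior layer of $W'$ an *anchor* if $\kappa_h(w,n^{-t'})=d$. At each anchor, fix a labelling $\psi$ that attains this value. Its error is negligible, so Lemma 2 applies there.

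The anchors divide $W'$ into *pieces*, with adjacent pieces sharing an endpoint. In the interior of a piece, $\kappa_h(w,n^{-t'})\le d-1$. Apply B($d-1$) to each piece and mix the resulting strategies. This gives a shared invariant strategy $\nu_0$ that $(q_0,v_0,b')$-covers every piece for almost all $j$. By Lemma 3, every piece is fully covered. If there are no anchors, we are done.

**Step 3: steering to a label.** Fix an anchor and one of its labels, and take the indicator of that label as terminal payoff. We work backward through the pieces.

On the current piece, let $V_j,Q_j$ be the optimal values for its terminal payoff, without rewards. They are invariant by Proposition 1(i). Let $\pi^j$ be the softmax of $Q_j$ at temperature $\alpha$. Let $\pi$ be the softmax of the functions that witness the invariance of $Q_j$.

If the piece starts at an anchor, round $V_j$ there to accuracy $\alpha$ on the $v_0$-visible states, using Lemma 2. Use $f^\circ\circ\psi_j$, clipped to $[0,1]$, as the terminal payoff of the preceding piece.

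Every terminal payoff has invariance error at most $n^{-t'}$. The same error bounds thus hold on every piece, however many pieces there are. With uniform actions in the remaining layers, we obtain a shared invariant strategy. Let $\nu_1$ be the uniform mixture of these strategies over the at most $n^2$ pairs of an anchor and a label.

Define the shared invariant strategies
$$\lambda_0=\mathsf u,\qquad\lambda_\sigma'=\nu_0*\lambda_\sigma,\qquad\lambda_{\sigma+1}=\nu_1*\lambda_\sigma'.$$
They stay fixed for the rest of the proof. We show that $\lambda_S$ is the required cover.

**Step 4: induction on the last layer.** Let $l$ be the first layer of $W'$. Let $G$ exclude the negligible exceptional sets of Steps 2 and 3. Suppose that $\lambda_S$ is a $(q,v,b_d(q))$-cover of $[l,m-1]$ for all $j\in G$, and that $p(G^c)\le n^{-t}/2$. This holds for $m=l+1$. We establish three facts for almost all $j\in G$ and all $\sigma<S$.

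*(a) If $s$ is $v_{\sigma+1}$-visible and $R_j(s,z)\ge\alpha$, with $s,z$ in $[l,m]$, then $z$ is $v_\sigma$-visible.*

This follows from Lemma 3, Lemma 1(ii) and the choice of $v_\sigma$.

*(b) If $s$ is $v_{\sigma+1}$-visible and $z$ lies in a later anchor before $m$, then the latent policy from Step 3 for the label $\psi_j(z)$ reaches that label from $s$ with probability at least $R_j(s,z)-5n^2\alpha$.*

By (a), the rounding error at an intervening anchor is at most $\alpha$, except at states $y$ with $R_j(s,y)<\alpha$. Under any latent policy from $s$, the expected sum of absolute rounding errors is therefore at most $2n^2\alpha$. Telescoping gives the probability of reaching the label as $V_j(s)$, minus the expected sum of the gaps $V_j-Q_j$, plus the signed rounding errors. The gaps are nonnegative, and their expected sum under the softmax policy is at most $n^2\alpha$. Comparing with an optimal policy for reaching $z$ proves (b).

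*(c) At each anchor before $m$, the function*
$$F_j^\sigma(z)=\sum_{u\text{ in layer }m}\Big(\min\big\{R_j(z,u),K_\sigma'N_j^{\lambda_\sigma'}(z,u)\big\}-K_\sigma N_j^{\lambda_\sigma}(z,u)\Big)_+$$
*varies by at most $2\alpha$ among $v_0$-visible states with the same label.*

By (1), $K_\sigma'N_j^{\lambda_\sigma'}\ge K_\sigma N_j^{\lambda_\sigma}$. Therefore $F_j^\sigma=D_j^{\lambda_\sigma,K_\sigma}-D_j^{\lambda_\sigma',K_\sigma'}$. Lemma 3 shows that $[l,m]$ is fully covered on $G$. Proposition 1(ii) and Lemma 2 now give (c).

Remove from $G$ the indices for which (a)–(c) fail. The removed mass has a negligible bound that depends on neither $G$ nor $m$, because the strategies are fixed. Over at most $H$ values of $m$ these masses add up, so $p(G^c)$ stays negligible. It remains to extend the cover to layer $m$ for each remaining $j$.

**Step 5: counting the covered targets.** Fix such a $j$ and drop it from the notation. Call the states of layer $m$ *targets*. We prove the following claim by induction on $\sigma$.

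> Let $s$ be $v_\sigma$-visible. If some target $u$ has $R(s,u)\ge n^{-q_\sigma}$ and $N^{\lambda_\sigma}(s,u)<1/K_\sigma$, then at least $\sigma$ targets $u'$ have $N^{\lambda_\sigma}(s,u')\ge1/K_\sigma$.

The case $\sigma=0$ is trivial. Let $s,u$ satisfy the hypothesis for $\sigma+1$. Then $s$ lies before layer $m$. Put $\gamma=n^{-q_{\sigma+1}-3}=n^{2-q_\sigma}$.

Call a state $y$ *close* if $K_\sigma N^{\lambda_\sigma}(y,u)\ge\gamma/2$. The target $u$ is close. The *checkpoints* are the layer of $s$, the subsequent anchors before $m$, and $m$.

Follow an optimal latent policy from $s$ to $u$. On a successful path, let $z'$ be the first close state at a checkpoint after $s$, and let $z$ be the state at the preceding checkpoint. Some pair $(z,z')$ occurs together with success with probability at least $\gamma$. For this pair,
$$R(s,z)\ge\gamma,\qquad R(z,z')\ge\gamma,\qquad R(z,u)\ge\gamma.$$
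The states $z,z'$ lie in one piece, and $z$ is $v_0$-visible by (a). Hence $N^{\nu_0}(z,z')\ge n^{-b'}$, and (1) gives
$$K_\sigma'N^{\lambda_\sigma'}(z,u)\ge n^{q_0-1}\gamma/2\ge1.\tag{6}$$

If $z=s$, then $N^{\lambda_{\sigma+1}}(s,u)\ge1/(nK_\sigma')\ge1/K_{\sigma+1}$, contrary to the hypothesis. So $z$ lies in an anchor and is not close. By (6), $F^\sigma(z)\ge\gamma/2$.

By (b), the steering policy reaches the label of $z$ with probability at least $\gamma/2$. It therefore reaches some state $z^*$ with this label with probability at least $n^{-q_0}$. Thus $z^*$ is $v_\sigma$-visible by (a), and
$$N^{\nu_1}(s,z^*)\ge n^{-q_0-2}.$$

By (c), $F^\sigma(z^*)\ge\gamma/4$. Some target $u^*$ contributes at least $\gamma/(4S)\ge n^{-q_\sigma}$ to this sum, which means that
$$R(z^*,u^*)\ge n^{-q_\sigma},\qquad N^{\lambda_\sigma}(z^*,u^*)<\frac1{K_\sigma},\qquad N^{\lambda_\sigma'}(z^*,u^*)\ge\frac{n^{-q_0}}{K_\sigma'}.$$

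The claim for $\sigma$, applied to $z^*$, yields $\sigma$ targets with $N^{\lambda_\sigma}(z^*,\cdot)\ge1/K_\sigma$. None of them is $u^*$. So $\sigma+1$ targets satisfy $N^{\lambda_\sigma'}(z^*,\cdot)\ge n^{-q_0}/K_\sigma'$. By (1), each of them satisfies
$$N^{\lambda_{\sigma+1}}(s,\cdot)\ge\frac{n^{-2q_0-3}}{K_\sigma'}=\frac1{K_{\sigma+1}}.$$
This proves the claim.

For $\sigma=S$, the hypothesis of the claim would force $S+1$ distinct targets, so it never holds. Hence $\lambda_S$ is a $(q,v,b_d(q))$-cover of $[l,m]$. This completes the inductions on $m$, $d$ and $k$. ∎

### A.6 Proof of Proposition 3

By Proposition 2, $[1,H]$ is fully covered. Apply Proposition 1(i) with the rewards included and terminal payoff zero. The optimal action values are then invariant.

Their softmax policies $\pi^j$ at temperature $n^{-4}$ lose at most $Hn^{-4}\log A\le n^{-2}$. Let $\pi$ be the softmax of the functions that witness the invariance. By (E2), the $p$-average of $|J_j(\pi)-J_j(\pi^j)|$ is negligible. It is below $n^{-2}$ once $L$ exceeds a constant that depends only on $S$. ∎

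### A.7 Proof of Theorem 1

Fix a finitely supported prior and run Algorithm 1. By Pinsker's inequality, episode $k$ carries at least $2\Delta_k^2$ nats of conditional information about the index. The total information is at most $\log|\mathcal J|$. For uniform $k$, Jensen's and Markov's inequalities give
$$\Pr(\Delta_k>\delta/2)\le\frac2\delta\sqrt{\frac{\log|\mathcal J|}{2\bar n}}\le n^{-3}.$$

Suppose that $\Delta_k\le\delta/2$. For each index, fix one valid choice of latent probabilities in its grid cell. Substituting these into any model with that index changes the law of an episode by at most $\delta/4$ in total variation, under every policy. All values therefore change by at most $H\delta/4$.

After this substitution, the posterior mixture given index $j$ is itself a model $M_j$ of Setting 1, because the mixture component can be made part of the environment. With their posterior mixture as reference, these models satisfy
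$$\sum_jp_j\mathrm{TV}(P_j^\pi,\bar P^\pi)\le\Delta_k+\delta/2\le\delta.$$
By Proposition 3, the returned policy has posterior expected suboptimality at most $2n^{-2}+H\delta/2\le3n^{-2}$. On the complementary event, the suboptimality is at most $H$. The Bayes risk is thus at most $4n^{-2}\le\varepsilon$.

Observations, actions and rewards range over finite sets, and a randomized Markov policy is a mixture of deterministic ones. There are therefore only finitely many deterministic learners to consider for $\bar n$ episodes. By the minimax theorem, some mixture of them has worst-case risk equal to the supremum of the Bayes risks over finitely supported priors, which is at most $\varepsilon$. Finally, $\bar n\le(2HA/\varepsilon)^{c(S)}\log(2|\Phi|)$ for a suitable $c(S)$. ∎
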